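# Per-Node Traffic in Decentralized Optimization with Mixed Affine Constraints: A Volume Growth Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ nodes minimizing a sum of smooth, strongly convex functions $f_i(x_i,\tilde x)$ with condition number $\kappa_f$. The shared variable $\tilde x$ is unconstrained, and affine equations with condition number $\kappa_{\mathbf A}$ couple the local variables $x_i$. In communication rounds, the costs of these two kinds of coupling are known to add. We show that in traffic, the number of vectors a node receives, they do not.

Let $\ell_i$ be the least $\ell$ such that at least $n/\ell^2$ nodes lie within $\ell\sqrt{\kappa_{\mathbf A}}$ hops of node $i$ in the graph of the equations. For nodes that can communicate directly or through a server, we give a randomized method in which node $i$ receives the shared variable $O\big((1+\sqrt{\kappa_f}/\ell_i)\log n\log(1/\varepsilon)\big)$ times. Its other traffic does not depend on the size of $\tilde x$.

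For every graph, large $\kappa_f$ and small $\varepsilon$, we prove a lower bound that matches this count in every symmetric norm of the traffic vector. The gap is $O(\log n)$ in general and constant for planar graphs. The bound holds for randomized span algorithms over $\ell_2$ with unlimited local computation. Thus the factor $\sqrt n$ saved by node sampling in consensus optimization falls to $n^{1/3}$ for well-conditioned equations on a ring, and to a constant on a star.

## 1 Introduction

We consider problems of the form

$$
\min_{x_1,\dots,x_n,\tilde x}\ \sum_{i=1}^n f_i(x_i,\tilde x)\qquad\text{s.t.}\qquad \sum_{i=1}^n A_ix_i=b. \tag{P}
$$

There are $n\ge2$ nodes, and node $i$ holds $f_i$ and $A_i$. Variables are tuples of vectors from $\mathcal H=\ell_2$: we have $x_i\in\mathcal H^{d_i}$, $\tilde x\in\mathcal H^{\tilde d}$ and $b\in\mathcal H^m$. One may think of the rows of wide weight matrices. The nodes are tied together in two ways.

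**Shared Variable.** All nodes must agree on $\tilde x$. We are mainly interested in large $\tilde d$, where moving $\tilde x$ is the dominant cost.

**Coupled and Local Constraints.** Each of the $m$ equations involves some of the local variables. An equation involving one node is a local constraint. A *coupling graph* $\mathcal K$ records which nodes may appear in a common equation.

Problem (P) is the mixed-constraint problem of Yarmoshik, Nguyen, Rogozin and Gasnikov (2026), without their constraints on $\tilde x$. Their bound on the number of rounds is the sum of the bounds for the two parts. They ask how such problem classes relate, and whether rewriting a problem can lower its complexity.

Rewriting changes the length of messages, so rounds alone cannot compare two formulations. We therefore count the vectors that each node receives. Under this measure the two parts interact: the equations determine how often the shared variable must be sent, although they do not contain it.

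**Horizontal Federated Learning.** With no equations, sampling the clients reduces the traffic of each by a factor $\sqrt n$ when $\kappa_f\ge n$.

**Vertical Federated Learning with a Shared Model.** If every party also ties a representation to a variable of one label holder, then $\mathcal K$ is a star. In the worst case, sampling now saves only a constant factor.

**Networked Control and Multi-Task Learning.** Flow balance and agreement between related tasks give sparse coupling graphs. These lead to intermediate rates.

### Related Work

**Consensus constraints.** Round complexity was established by Arjevani and Shamir (2015) and Scaman et al. (2017), who split Nesterov's chain between nodes. The gain from sampling comes from finite-sum optimization (Defazio, 2016; Woodworth and Srebro, 2016). Tyurin (2026) describes bandwidth-limited nonconvex stochastic optimization through minimum cuts.

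**Coupled constraints.** Optimal numbers of matrix products and rounds are given by Salim et al. (2022) and Yarmoshik et al. (2024). Shin et al. (2020) solve graph-structured problems on overlapping subdomains.

**Mixed constraints.** Obzherin et al. (2026) extend the model of Yarmoshik et al. (2026) to equations that contain the shared variable. In both works every node communicates in every iteration.

**Techniques.** Our method builds on Point-SAGA (Defazio, 2016), the proximal method of multipliers (Rockafellar, 1976), and the relative error test of Solodov and Svaiter (1999). We obtain smooth weights from random partitions in the manner of Lee and Naor (2005). The rank argument on words in our lower bound is in the spirit of Nisan (1991).

### Our Contributions

- A sampling method for (P) in which each node receives the shared variable at its own rate, set by the volume growth of $\mathcal K$ around it (Theorem 4.5).
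- A lower bound for span algorithms on every coupling graph. For large $\kappa_f$ and $\tilde d$ and small $\varepsilon$, it shows that the method is optimal within $O(\log n)$ for total traffic, maximal traffic and every other symmetric norm (Theorems 4.6 and 4.7).
- Matching bounds in the same regime for dense equations, in terms of the mixed condition number $\hat\kappa_A$ (Theorem 5.1).
- A proof that lower bounds from two-party cuts can miss the true traffic by a factor $\sqrt n$ (Theorem 5.2).

### Notation

We write $\mathbf A=(A_1\ \cdots\ A_n)$ and $x=\operatorname{col}(x_1,\dots,x_n)$. The set $B(i,t)$ consists of the nodes within $t$ hops of $i$ in $\mathcal K$, including $i$. A norm on $\mathbb R^n$ is *symmetric* if it is invariant under permutations and sign changes. We abbreviate $k=\sqrt{\kappa_f}$ and $s=\sqrt{\kappa_{\mathbf A}}$.

| Equations | Transfers of $\tilde x$ per node | Paper |
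|---|---|---|
| Any, full participation (upper bound) | $\sqrt{\kappa_f}$ | Yarmoshik et al. (2026) |
| None | $\sqrt{\kappa_f}\,n^{-1/2}$ | Defazio (2016); Th. 4.7 |
| Ring | $\sqrt{\kappa_f}\,\kappa_{\mathbf A}^{1/6}n^{-1/3}$ | Th. 4.5, 4.7 |
| Torus of fixed dimension $t$, equal sides | $\sqrt{\kappa_f}\,(\kappa_{\mathbf A}^{t/2}/n)^{1/(t+2)}$ | Th. 4.5, 4.7 |
| Star | $\sqrt{\kappa_f}$ | Th. 4.5, 4.7 |
| Any graph | $\sqrt{\kappa_f}/\ell_i$, within $O(\log n)$ | Th. 4.5, 4.7 |
| Dense | $\sqrt{\kappa_f\hat\kappa_A/n}$ | Th. 5.1 |

*Table 1. Worst-case traffic in units of $\tilde d$ vectors, for large $\tilde d$ and $\kappa_f$ and small $\varepsilon$. Entries are capped at $\sqrt{\kappa_f}$, and the factor $\log(1/\varepsilon)$ is omitted. Tightness refers to symmetric norms and to the algorithms of Definition 2.3.*

### Paper Organization

Section 2 fixes the model, and Section 3 recalls the known cases. Section 4 treats sparse equations. Section 5 treats dense equations and cuts, and Section 6 concludes. Proofs are in the appendices.

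## 2 Traffic in Optimization with Affine Constraints

### 2.1 Assumptions on the Problem

**Assumption 2.1.** Each $f_i$ is $L_f$-smooth and $\mu_f$-strongly convex, with $\mu_f>0$ and $\kappa_f=L_f/\mu_f$. The operator $\mathbf A$ is bounded, and its range is closed and contains $b$.

**Assumption 2.2.** The nodes involved in any one equation are pairwise adjacent in $\mathcal K$. Moreover, $\sigma_{\max}^2(\mathbf A)/\sigma_{\min^+}^2(\mathbf A)\le\kappa_{\mathbf A}$, where $\sigma_{\min^+}$ is the infimum of the positive singular values. If there are no equations, we put $\kappa_{\mathbf A}=1$.

Let $u_i^*=(x_i^*,\tilde x^*)$ be the solution. Each node outputs a pair $u_i=(x_i,\tilde x_i)$. We define

$$
\mathrm{err}=\sum_i\|u_i-u_i^*\|^2,\qquad R^2=\sum_i\Big(\|u_i^*\|^2+\frac{\|\nabla f_i(u_i^*)\|^2}{\mu_fL_f}\Big).
$$

The goal is $\mathrm{err}\le\varepsilon R^2$, where $0<\varepsilon\le1/2$.

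### 2.2 The Class of Algorithms

We use the span model that is standard for this problem, and count its messages.

**Definition 2.3.** In a *span algorithm*, node $i$ has a memory $\mathcal M_i$, which is a closed subspace of $\mathcal H$. Initially it is spanned by the right-hand sides of the node's equations. Two operations are allowed.

1. *Local computation*, which is free. The node may apply $\nabla f_i$, $A_i$ and $A_i^\top$ to tuples from its memory and store the components of the result. It may repeat this without bound and take limits. In particular, it can evaluate $\nabla f_i^*$ and proximal maps.
2. *Communication.* A node sends one vector from its memory to any other node. Relays without data, such as a server, may be used.

A run has finitely many messages, and the components of $u_i$ must lie in $\mathcal M_i$. The *traffic* $N_i$ is the number of vectors received by node $i$.

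Coefficients and recipients may be random and may depend on the whole instance. The class therefore covers reformulations by auxiliary variables, rescaling, penalties and duality. It does not cover compression of the coordinates of a vector. Lower bounds for it hold on every communication network.

Our upper bounds assume that the nodes know $\mathcal K$, $\mu_f$, $L_f$ and the spectral bounds on $\mathbf A$, and that they share a random seed.

## 3 Existing Results on the Two Kinds of Coupling

### 3.1 Consensus Optimization

Without equations, each $x_i$ can be minimized out locally. Point-SAGA then gives expected traffic $O\big(\tilde d(1+\sqrt{\kappa_f/n})\log(1/\varepsilon)\big)$ per node.

### 3.2 Coupled Constraints

Without a shared variable, $O(\sqrt{\kappa_f\kappa_{\mathbf A}}\log(1/\varepsilon))$ products with $\mathbf A$ and $\mathbf A^\top$ suffice (Salim et al., 2022). A product costs a node $O(1)$ vectors for each of its equations.

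### 3.3 Mixed Constraints

The method of Yarmoshik et al. (2026) moves every copy of $\tilde x$ in each of its $O(\sqrt{\kappa_f}\log(1/\varepsilon))$ iterations. If traffic were additive, the part proportional to $\tilde d$ could be lowered to the bound of Section 3.1. We now determine how far it can be lowered.

## 4 Near-Optimal Algorithms for Sparse Coupled Constraints

### 4.1 Feedback Radius

**Definition 4.1.** The *feedback radius* of node $i$ is

$$
\ell_i=\min\big\{\ell>0:\ \ell^2\,|B(i,\ell s)|\ge n\big\}.
$$

Clearly $1\le\ell_i\le\sqrt n$. For adjacent nodes $B(j,t)\subseteq B(i,t+1)$, so

$$
|\ell_i-\ell_j|\le1/s. \tag{1}
$$

Informally, an accelerated iteration carries information $s$ hops through the equations. A group of $h$ nodes needs about $\sqrt{n/h}$ iterations to move the shared variable. So a result computed at node $i$ can affect $\tilde x$ after about $\ell_i$ iterations.

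### 4.2 Upper Bound

Rescale the objective and the equations so that $\mu_f=1/k$, $L_f=k$, and the positive singular values of $\mathbf A$ lie in $[1,s]$. Our method takes long proximal steps on a random set of nodes, with a step size that varies over that set.

**Definition 4.2.** Let $D$ be a diagonal operator assigning a scalar weight $D_i$ to each node, and let $D'$ assign a weight to each equation. A random triple $(D,D',H)$ is a *weight rule* with mean $\eta>0$ if $\mathbb ED=\eta I$, $\mathbb ED'=\eta I$, and always

$$
0\preceq D,D'\preceq HI,\qquad 1\le H\le k,\qquad H\sum_iD_i\le n,\qquad \|\mathbf AD-D'\mathbf A\|\le\tfrac14 .
$$

Write $\nabla f_i=(g_i,\tilde g_i)$ for the two blocks of the gradient, and $z_i=(x_i,\tilde x_i,g_i,\tilde g_i)$.

**Algorithm 1 (Weighted proximal sampling).** Set the records $z_i^\circ$ and $y^\circ$ to zero, and repeat the following epoch.

1. Put $x=x^\circ$, $y=y^\circ$, $\tilde x=\frac1n\sum_i\tilde x_i^\circ$ and $p_i=\tilde g_i^\circ-\frac1n\sum_j\tilde g_j^\circ$.

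2. Perform $\lceil60k/\eta\rceil$ steps of the following form.

   (a) Draw $(D,D',H)$ independently of the past. Put $S=\{i:D_i>0\}$ and $Q=\mathbf AD-D'\mathbf A$.

   (b) Keep $x_i'=x_i$ for $i\notin S$. Over $(x_i',\tilde x_i')_{i\in S}$, minimize
   $$
   \begin{aligned}
   &\sum_{i\in S}\Big[f_i(x_i',\tilde x_i')-\langle p_i,\tilde x_i'\rangle+\frac H2\|\tilde x_i'-\tilde x\|^2+\frac{\|x_i'-x_i\|^2}{2D_i}\Big]\\
   &\qquad+\langle y,\mathbf Ax'-b\rangle+\frac12\|\mathbf Ax'-b\|_{D'}^2,
   \end{aligned}\tag{2}
   $$
   exactly in $\tilde x'$ and approximately in $x'$. Let $z_i'$ be the resulting point with its gradient. Put
   $$
   \delta_x=x'-x,\qquad \delta_y=D'(\mathbf Ax'-b),\qquad v=-D\big(g'+\mathbf A^\top(y+\delta_y)\big).
   $$
   The required accuracy is $\|v-\delta_x\|\le\frac14\|\delta_x\|$.

   (c) Put $\tilde\delta_i=\tilde x_i'-\tilde x$ on $S$, $\tilde\delta_i=0$ elsewhere, and $\bar\delta=\frac1n\sum_iD_i\tilde\delta_i$. Update
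   $$
   x\leftarrow x+v+Q^\top\delta_y,\qquad y\leftarrow y+\delta_y+Q\delta_x,
   $$
   $$
   \tilde x\leftarrow\tilde x+H\bar\delta,\qquad p_i\leftarrow p_i-D_i\tilde\delta_i+\bar\delta\quad\text{for all }i.
   $$

   (d) For $i\in S$, set $z_i^\circ\leftarrow z_i^\circ+\frac{D_i}{20k}(z_i'-z_i^\circ)$.

3. Apply $O(s)$ Chebyshev iterations to $y^\circ$ for the problem $\min_y\|\mathbf A^\top y+g^\circ\|$. Use enough to reduce its distance to the least-norm solution tenfold.

Node $i$ outputs $(x_i^\circ,\tilde x_i^\circ)$.

Nodes outside $S$ do not need $\bar\delta$, because it is accumulated in a single offset common to all $p_i$.

**Lemma 4.3 (new, Appendix A).** *Let Assumption 2.1 hold. For any weight rule, $O(\log(1/\varepsilon))$ epochs give $\mathbb E\,\mathrm{err}\le\varepsilon R^2$. A step costs each node of $S$ traffic $O(\tilde d)$, plus $O(Hs\log(2ks))$ products with the equations that meet $S$ or have positive weight. An epoch also costs each node traffic $O(\tilde d)$, plus $O(s)$ products with all equations.*

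Let $\beta\ge1$ denote the padding parameter recalled in Appendix B. It is $O(\log n)$ for every graph. It is $O(1)$ for planar graphs and for tori of fixed dimension.

**Lemma 4.4 (new, Appendix B).** *Under Assumption 2.2 there is a weight rule in which every equation of positive weight meets $S$, and*

$$
\Pr[i\in S]\le\frac{160\beta\eta}{\min\{\ell_i,k\}},\qquad \mathbb E[H\mathbf 1_{i\in S}]=96\beta\eta .
$$

**Theorem 4.5 (new, Appendix B).** *Let Assumptions 2.1 and 2.2 hold. Suppose node $i$ appears in $m_i$ equations and each equation involves at most $w$ nodes. Then Algorithm 1 reaches $\mathbb E\,\mathrm{err}\le\varepsilon R^2$ with*

$$
\mathbb EN_i=O\left(\beta\left[\tilde d\Big(1+\frac{\sqrt{\kappa_f}}{\ell_i}\Big)+wm_i\sqrt{\kappa_f\kappa_{\mathbf A}}\log(2\kappa_f\kappa_{\mathbf A})\right]\log\frac1\varepsilon\right).
$$

*If $\varepsilon\le1/n$, then with probability at least $0.9$ all $N_i$ satisfy this bound simultaneously.*

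For bounded $w$, the second term is the cost in Section 3.2 up to logarithms.

### 4.3 Lower Bound

**Theorem 4.6 (new, Appendix C).** *Fix $\mathcal K$, $\tilde d\ge1$, $\kappa_{\mathbf A}\ge1$ and $1\le\ell\le\sqrt{\kappa_f}/125$. Let $E$ be a set of nodes with $\ell_j\le\ell$ for all $j\in E$, and with $n/\ell^2\le|E|\le n/2$.*

*There is a quadratic instance satisfying Assumptions 2.1 and 2.2, with $R>0$, $d_i=1$, and at most one equation per edge and one local equation per node, for which the following holds. In any run of a span algorithm in which at least half of the nodes of $E$ have traffic at most $N$,*

$$
\mathrm{err}\ \ge\ 10^{-5}R^2\exp\left(-\frac{4000\,\ell N}{\tilde d\sqrt{\kappa_f}}\right). \tag{3}
$$

The bound concerns each individual run, so it applies to randomized algorithms. It places no limit on the traffic of the remaining nodes.

**Theorem 4.7 (new, Appendix D).** *Let $\sqrt{\kappa_f}\ge500\max_i\ell_i$ and $\varepsilon\le10^{-12}n^{-2}$. There is an instance of the same form on which every run with $\mathrm{err}\le\varepsilon R^2$ satisfies, for every symmetric norm,*

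$$
\|(N_1,\dots,N_n)\|=\Omega\left(\tilde d\sqrt{\kappa_f}\,\Big\|\Big(\frac1{\ell_1},\dots,\frac1{\ell_n}\Big)\Big\|\log\frac1\varepsilon\right).
$$

*The implied constant is absolute.*

Theorems 4.5 and 4.7 match within $O(\beta)$ once $\tilde d\ge wm_i\ell_i\sqrt{\kappa_{\mathbf A}}\log(2\kappa_f\kappa_{\mathbf A})$ for all $i$. In this regime they settle how much traffic any reformulation can save within the span model. Substituting the ball volumes into Definition 4.1 gives the entries of Table 1.

For example, take a star, $\kappa_{\mathbf A}=1$ and $\kappa_f\gg n$. Deleting the equations leaves traffic $O(\tilde d\sqrt{\kappa_f/n}\log(1/\varepsilon))$. Deleting the shared variable leaves traffic independent of $\tilde d$. Since $\ell_i\le2$, the mixed problem requires average traffic $\Omega(\tilde d\sqrt{\kappa_f}\log(1/\varepsilon))$. For large $\tilde d$, this exceeds the sum for the two parts by a factor of order $\sqrt n$.

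## 5 Extension to Dense Constraints and Comparison with Cuts

### 5.1 Dense Coupled Constraints

For equations that may involve all nodes, Yarmoshik et al. (2024) introduced the mixed condition number

$$
\hat\kappa_A=\frac{n\max_i\sigma_{\max}^2(A_i)}{\sigma_{\min^+}^2(\mathbf A)}.
$$

It also controls the traffic of the shared variable.

**Theorem 5.1 (new, Appendix E).** *Consider problems satisfying Assumption 2.1 and $\hat\kappa_A\le\chi$, where $\chi\ge2$. Put $\ell=\max\{1,\sqrt{n/\chi}\}$.*

1. *Algorithm 1 reaches $\mathbb E\,\mathrm{err}\le\varepsilon R^2$ with $\mathbb EN_i=O\big(\tilde d(1+\sqrt{\kappa_f}/\ell)\log(1/\varepsilon)\big)$, plus a term independent of $\tilde d$.*
2. *Let $\sqrt{\kappa_f}\ge125\ell$ and $\varepsilon\le10^{-12}n^{-2}$. On some instance with $m=d_i=1$, every run of a span algorithm with $\mathrm{err}\le\varepsilon R^2$ has $N_i=\Omega\big(\tilde d\sqrt{\kappa_f}\,\ell^{-1}\log(1/\varepsilon)\big)$ for at least $n/6$ nodes.*

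### 5.2 Two-Party Cuts

Communication lower bounds are commonly proved by merging the nodes into two parties. That approach cannot give Theorem 4.6.

**Theorem 5.2 (new, Appendix F).** *Let Assumption 2.1 hold. Split the nodes into a set $U$ and its complement, both nonempty, and let each party pool its data. The parties can reach $\mathrm{err}\le\varepsilon R^2$ by exchanging*

$$
O\Big(\tilde d\big(1+\sqrt{\kappa_f|U|/n}\big)\log\frac1\varepsilon\Big)
$$

*vectors, plus a number independent of $\tilde d$.*

Connect the nodes to a server, and let $\kappa_f\ge n$ and $\tilde d$ be large. Every cut, taken alone, can then be served with $O(\tilde d\sqrt{\kappa_f/n}\log(1/\varepsilon))$ vectors per link. With star coupling, a constant fraction of the links must still carry about $\sqrt n$ times as much.

## 6 Conclusion

When the shared variable is large and the objective is ill conditioned, the traffic of span algorithms for (P) is governed by the volume growth of the coupling graph. Equations that are cheap to enforce can remove part or all of the benefit of sampling.

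Several restrictions remain. Our method saves traffic rather than rounds, and we do not optimize its local computation. The bounds are worst-case over matrices with a given graph and condition number. The hard instance is infinite-dimensional, and its natural truncation has exponential dimension, so the traffic in polynomial dimension is open. We also do not treat constraints on $\tilde x$, or upper bounds on sparse communication networks.

## Appendix A. Proof of Lemma 4.3

At the solution, $\sum_i\tilde g_i^*=0$ and $g^*=-\mathbf A^\top y^*$ for some $y^*\in\operatorname{Im}\mathbf A$. Put

$$
e=(e_x,e_y)=(x-x^*,y-y^*),\qquad \tilde e=\tilde x-\tilde x^*,\qquad q_i=p_i-\tilde g_i^*,
$$

$$
\Phi=\|e\|^2+n\|\tilde e\|^2+\sum_i\|q_i\|^2 .
$$

The updates preserve $\sum_iq_i=0$.

### A.1 One step

Define

$$
M=\sum_{i\in S}D_i\langle x_i'-x_i^*,g_i'-g_i^*\rangle,\qquad 
\widetilde M=\sum_{i\in S}D_i\langle\tilde x_i'-\tilde x^*,\tilde g_i'-\tilde g_i^*\rangle .
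$$

Increments of points and gradients satisfy $(\mu_f+L_f)\langle\Delta u,\Delta g\rangle\ge\mu_fL_f\|\Delta u\|^2+\|\Delta g\|^2$ (Nesterov, 2004, Theorem 2.1.12). Hence

$$
2(M+\widetilde M)\ge\frac1k\sum_{i\in S}D_i\|z_i'-z_i^*\|^2. \tag{4}
$$

**Local variables.** Let $\delta=(\delta_x,\delta_y)$, and let $\Delta=(v+Q^\top\delta_y,\ \delta_y+Q\delta_x)$ be the increment of $e$. We have

$$
D(g'-g^*)=-v-D\mathbf A^\top(e_y+\delta_y),\qquad D'\mathbf A(e_x+\delta_x)=\delta_y.
$$

Therefore

$$
\begin{aligned}
M&=-\langle e_x+\delta_x,v\rangle-\langle e_y+\delta_y,\ \delta_y+Q(e_x+\delta_x)\rangle\\
&=-\langle e+\delta,\Delta\rangle-\langle e_y,Qe_x\rangle+\langle\delta_y,Q\delta_x\rangle .
\end{aligned}
$$

Rearranging gives

$$
\begin{aligned}
\|e+\Delta\|^2-\|e\|^2
&=-2M-2\langle e_y,Qe_x\rangle+\|\Delta-\delta\|^2-\|\delta\|^2+2\langle\delta_y,Q\delta_x\rangle\\
&\le-2M-2\langle e_y,Qe_x\rangle .
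\end{aligned}\tag{5}
$$

The inequality uses $\|\Delta-\delta\|\le\frac12\|\delta\|$ and $2\langle\delta_y,Q\delta_x\rangle\le\frac14\|\delta\|^2$.

**Shared variable.** Exact minimization in $\tilde x_i'$ gives $\tilde g_i'=p_i-H\tilde\delta_i$. With $X=H\sum_iD_i\|\tilde\delta_i\|^2$,

$$
\widetilde M=-X-Hn\langle\tilde e,\bar\delta\rangle+\sum_i\langle q_i,D_i\tilde\delta_i\rangle+\Big\langle\tilde e,\sum_iD_iq_i\Big\rangle .
$$

By Cauchy–Schwarz and $H\sum_iD_i\le n$, we have $nH^2\|\bar\delta\|^2\le X$. Also $\sum_i\|D_i\tilde\delta_i-\bar\delta\|^2\le\sum_iD_i^2\|\tilde\delta_i\|^2\le X$. So the increment of $n\|\tilde e\|^2+\sum_i\|q_i\|^2$ is at most

$$
2Hn\langle\tilde e,\bar\delta\rangle-2\sum_i\langle q_i,D_i\tilde\delta_i\rangle+2X
=-2\widetilde M+2\Big\langle\tilde e,\sum_iD_iq_i\Big\rangle. \tag{6}
$$

Given the current state, $\mathbb EQ=0$ and $\mathbb E\sum_iD_iq_i=\eta\sum_iq_i=0$. Combining (4)–(6), we get

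$$
\mathbb E\Phi^+\le\Phi-\frac1k\,\mathbb E\sum_{i\in S}D_i\|z_i'-z_i^*\|^2. \tag{7}
$$

### A.2 One epoch

Let $Z=\sum_i\|z_i^\circ-z_i^*\|^2$ and $Y=\|y^\circ-y^*\|^2$. Step 1 applies orthogonal projections, so $\Phi_0\le Z_0+Y$. Convexity of the squared norm and (7) give

$$
\mathbb EZ_{t+1}\le\Big(1-\frac\eta{20k}\Big)\mathbb EZ_t+\frac{\mathbb E\Phi_t-\mathbb E\Phi_{t+1}}{20}.
$$

The last term is nonnegative. Unrolling over the epoch,

$$
\mathbb EZ_{\rm new}\le \exp(-3)Z_0+\frac{\Phi_0}{20}\le\frac{Z_0+Y}{10}.
$$

The least-norm solution in step 3 is within $\|g^\circ-g^*\|\le\sqrt{Z_{\rm new}}$ of $y^*$. The Chebyshev iterates stay in $\operatorname{Im}\mathbf A$. Thus $\sqrt{Y_{\rm new}}\le1.1\sqrt{Z_{\rm new}}+0.1\sqrt Y$, and $Y_{\rm new}\le3Z_{\rm new}+Y/50$.

Each epoch therefore at least halves $\mathbb E(Z+Y)$. Initially $Z+Y\le2R^2$, and always $\mathrm{err}\le Z$.

### A.3 Cost of a step

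Minimize (2) over $\tilde x'$, and call the resulting function $\Theta(x')$. Its local part is separable and $1/H$-strongly convex, and its coupling part is $Hs^2$-smooth. Moreover, $D\nabla\Theta(x')=\delta_x-v$, and this map is $\Lambda$-Lipschitz with $\Lambda=1+Hk+H^2s^2$.

Let $\hat x$ minimize $\Theta$. Start the accelerated proximal gradient method (Nesterov, 2013) at $x$, using exact proximal maps of the local part. After $O(Hs\log(2ks))$ iterations it gives $\|x'-\hat x\|\le\|x-\hat x\|/(5\Lambda)$. Then

$$
\|v-\delta_x\|\le\tfrac15\|x-\hat x\|\le\tfrac14\|\delta_x\|.
$$

These iterations, and the updates of $x$ and $y$, use only the equations named in the lemma. They do not communicate $\tilde x$.

Finally, write $p_i=\hat p_i+\bar p$, where $\hat p_i$ is private and $\bar p$ accumulates $\bar\delta$. Pass $(\tilde x,\bar p)$ through the nodes of $S$ in turn. After solving (2), pass the running sum of $D_i\tilde\delta_i$ through them. The last node updates $(\tilde x,\bar p)$ and hands the pair to the next sampled set. Each node of $S$ receives at most $3\tilde d$ vectors this way. Step 1 is implemented likewise. ∎

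## Appendix B. Proof of Lemma 4.4 and Theorem 4.5

We use the following known fact. For every $n$-point metric there is a random partition into sets of diameter at most $1/2$, such that each ball of radius $1/(2\beta)$ lies in one part with probability at least $1/2$. One may take:

- $\beta=O(\log n)$ in general (Bartal, 1996);
- $\beta=O(1)$ for weighted planar graphs (Abraham et al., 2014);
- $\beta=O(1)$ in bounded doubling dimension (Gupta et al., 2003).

Different connected components are partitioned separately.

### B.1 The weights

Put $r_i=\min\{\ell_i,k\}$. Give each edge $ij$ of $\mathcal K$ length $1/(s\min\{r_i,r_j\})$, and let $\rho$ be the shortest-path metric. By (1), $\ln r$ is $1$-Lipschitz for $\rho$. On a torus all edge lengths are equal, so the doubling dimension remains bounded. Take a random partition as above.

Consider a possible part $S$. Let $H_S=\min_{i\in S}r_i$, attained at a node $o$. Along a path of length at most $1/2$ from $o$, we have $r\le\exp(1/2)H_S$. Such a path has at most $0.83\,sH_S$ edges. Since $0.83H_S<\ell_o$, Definition 4.1 gives

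$$
|S|\le1.5\,n/H_S^2. \tag{8}
$$

Define

$$
t_S(i)=\min\{1,\,2\beta\rho(i,S^c)\},\qquad \tau(i)=\sum_S\Pr[S\text{ is a part}]\,t_S(i).
$$

Padding gives $1/2\le\tau\le1$. Each $t_S$ is $2\beta$-Lipschitz. So is the sum of the $t_S$ over one partition: at points $i,j$ in different parts, both values lie in $[0,2\beta\rho(i,j)]$. Hence $\tau$ is $2\beta$-Lipschitz, and $t_S/\tau$ is $12\beta$-Lipschitz.

Draw $S$ with probability $96\beta\eta\Pr[S\text{ is a part}]/H_S$, where $\eta$ makes these probabilities sum to one. Put

$$
H=H_S,\qquad D_i=\frac{H_S}{96\beta}\cdot\frac{t_S(i)}{\tau(i)}.
$$

Assign each equation in advance to one of its nodes, and let $D'$ give it that node's weight.

Then $\mathbb ED=\eta I$, $\mathbb ED'=\eta I$ and $D_i\le H/48$. By (8), $H\sum_iD_i\le n$. The two formulas of Lemma 4.4 follow because $i$ lies in exactly one part of each partition, and $H_S\ge\exp(-1/2)r_i$ for $i\in S$.

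### B.2 The commutator

If an edge meets $S$, then by (1) both its endpoints have $r\ge\max\{1,H-1\}\ge H/2$. Its length is thus at most $2/(sH)$. Consequently $|D_i-D_j|\le1/(4s)$ on every edge.

For unit vectors $\xi$ and $\zeta$, consider the function

$$
t\mapsto\langle\zeta,\ \exp(-\mathrm itD')\,\mathbf A\exp(\mathrm itD)\,\xi\rangle .
$$

It is bounded by $s$. By Assumption 2.2, it is a finite sum of exponentials with frequencies in $[-1/(4s),1/(4s)]$. Bernstein's inequality bounds the derivative of such a sum by its largest absolute frequency times its supremum. At $t=0$ this gives $\|\mathbf AD-D'\mathbf A\|\le1/4$, which proves Lemma 4.4.

### B.3 Counting traffic

Since $\eta\le k$, an epoch has at most $61k/\eta$ steps. In expectation, node $i$ is sampled $O(\beta k/r_i)$ times per epoch, and each equation is used in $O(w\beta ks\log(2ks))$ products. By passing sums along the nodes of an equation, one product costs each of them $O(1)$ vectors. Lemma 4.3 now gives the expected traffic.

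The random part of $N_i$ is bounded by a sum of independent step costs. Each is at most $O(1/\log(1/\varepsilon))$ times the stated bound. The Chernoff bound and a union bound give the last claim of Theorem 4.5. ∎

## Appendix C. Proof of the Lower Bound (Theorem 4.6)

The instance is a feedback loop with three stages.

1. Each node of $E$ packs a large block of $\tilde x$ into one vector, using a private isometry.
2. The equations carry this vector to enough nodes to move $\tilde x$.
3. The nodes outside $E$ expand the result into the next block.

The private isometries have orthogonal ranges, so no node of $E$ can replace another.

### C.1 Example space

We work with variables in a Hilbert space $\mathcal F$ and identify $\mathcal H$ with $\mathcal F^p$. Take $p$ to be a multiple of $4$ that bounds the number of $\mathcal F$-valued variables and equations placed at any node or edge in Section C.2. Put $r=p\tilde d/2$. The shared variable holds $a\in\mathcal F^r$, $c\in\mathcal F$, and some unused slots.

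Define two kinds of finite words recursively.

- An *even* word is empty, or is a letter $l\in[r]$ followed by an odd word.
- An *odd* word is a letter $(j,l)\in E\times[r]$ followed by an even word.

Let $\mathcal F=\mathcal F_0\oplus\mathcal F_1$ have the even and the odd words as orthonormal bases. Let $\phi$ be the empty word. We use three kinds of operators.

- $W_{j,l}$ prepends $(j,l)$ to even words and vanishes on $\mathcal F_1$.
- $Z_l$ prepends $l$ to odd words and vanishes on $\mathcal F_0$.
- $\Pi_j$ projects onto the words that begin with $(j,l)$ for some $l$.

Put

$$
Wa=|E|^{-1/2}\sum_{j,l}W_{j,l}a_l,\qquad Zc=r^{-1/2}(Z_1c,\dots,Z_rc).
$$

These maps are isometric on $\mathcal F_0^r$ and $\mathcal F_1$, respectively. Define

$$
\psi_0=(\phi,0,\dots,0),\qquad \varphi_t=W\psi_t,\qquad \psi_{t+1}=Z\varphi_t.
$$

Both sequences are orthonormal, and

$$
W^\top\varphi_t=\psi_t,\qquad Z^\top\psi_{t+1}=\varphi_t,\qquad Z^\top\psi_0=0,\qquad \sum_j\Pi_j\varphi_t=\varphi_t. \tag{9}
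$$

### C.2 Example matrices

Put

$$
h=\lceil n/\ell^2\rceil,\qquad q=\max\{1,\lfloor s/3\rfloor\}\ge s/6,\qquad \nu=\lceil6\ell\rceil\le7\ell .
$$

For each $j\in E$, choose $h$ distinct *helpers* in $B(j,\ell s)$. This is possible because $\ell_j\le\ell$. Join $j$ to each helper by a walk of exactly $\nu q$ steps, where a step may stay in place. Cut the walk into $\nu$ segments of $q$ steps.

Each segment gets its own variables $v_0,\dots,v_q\in\mathcal F$, placed at its successive nodes. Its equations are

$$
\sigma_{t-1}v_{t-1}=\sigma_tv_t\quad(1\le t\le q),\qquad \sigma_0=\sigma_q=q^{-1/2},\quad \sigma_t=1\text{ otherwise}.
$$

Their solutions have a common end value $v_0=v_q=\omega$, and

$$
\sum_t\|v_t\|^2=(3-1/q)\|\omega\|^2.
$$

The scalar matrix $A_0$ of one segment satisfies

$$
\|A_0^\top y\|^2=\frac{y_1^2+y_q^2}{q}+\sum_{t<q}(y_t-y_{t+1})^2\le4\|y\|^2 .
$$

By Cauchy–Schwarz, $y_t^2\le2q\|A_0^\top y\|^2$ for every $t$. The ratio of its extreme squared singular values is therefore at most $8q^2\le\kappa_{\mathbf A}$ if $q\ge2$. It equals $1$ if $q=1$.

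Distinct segments use disjoint variables, so Assumption 2.2 holds. Grouping the $\mathcal F$-valued equations gives at most one $\mathcal H$-valued equation per edge and one per node.

### C.3 Example functions

Put $\theta^2=n/(h\nu)$. For a walk starting at $j$, let $\omega_1,\dots,\omega_\nu$ denote the end values of its segments. Each term below uses the end variable stored at the node in question. Introduce the following *springs*:

1. $\nu^{-1}\|\theta\Pi_jWa-\omega_1\|^2$ at node $j$;
2. $\|\omega_\iota-\omega_{\iota+1}\|^2$ at the node where two consecutive segments meet;
3. $\nu^{-1}\|\omega_\nu-\theta\Pi_jc\|^2$ at the helper;
4. $\|a-\psi_0-Zc\|^2$, once at each node outside $E$.

With $K=(\kappa_f-1)/4\ge\kappa_f/5$, let

$$
f_i(u_i)=\tfrac12\|u_i\|^2+\tfrac K2\,(\text{sum of the springs at node }i).
$$

To check smoothness, apply $\|\xi-\zeta\|^2\le2\|\xi\|^2+2\|\zeta\|^2$ to the quadratic part of each spring.

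- Each end variable occurs in exactly one spring.
- The springs of type 1 at a node contribute at most $\frac{2n}{\nu^2|E|}\|a\|^2\le2\|a\|^2$ in the variable $a$.
- Those of type 3 contribute at most $\frac{2n}{h\nu^2}\|c\|^2\le2\|c\|^2$ in the variable $c$, since the $\Pi_j$ are mutually orthogonal.
- A spring of type 4 contributes at most $2\|a\|^2+2\|c\|^2$.

The total is at most $4\|u_i\|^2$. Hence $f_i$ is $1$-strongly convex and $\kappa_f$-smooth.

### C.4 The solution

Eliminate the equations, and consider points of the form

$$
a=\sum_t\alpha_t\psi_t,\qquad \omega_\iota=\theta\Pi_j\sum_t\gamma_{t,\iota}\varphi_t,\qquad c=\sum_t\zeta_t\varphi_t,
$$

with the same scalars $\gamma_{t,\iota}$ for all walks. By (9), the gradient of the reduced objective maps this closed subspace into itself. The subspace therefore contains the minimizer.

On this subspace, the objective is the energy of a chain of masses and springs:

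$$
\tfrac12\sum(\text{mass})(\text{position})^2+\tfrac12\sum(\text{stiffness})(\text{difference of adjacent positions})^2 .
$$

The positions, in order, are

$$
1,\ \alpha_0,\ \gamma_{0,1},\dots,\gamma_{0,\nu},\ \zeta_0,\ \alpha_1,\ \gamma_{1,1},\dots,
$$

and the first is fixed. Each $\alpha_t$ and $\zeta_t$ has mass $n$, and each $\gamma_{t,\iota}$ has mass at most $3n/\nu$. The four types of springs have stiffness $Kn/\nu^2$, $Kn/\nu$, $Kn/\nu^2$ and $K(n-|E|)$.

Let $\mathsf M$ be the total mass of one period, and let $\Gamma$ be the sum of its inverse stiffnesses. Then

$$
\mathsf M\le5n,\qquad \Gamma\le\frac{2\nu^2+\nu(\nu-1)+2}{Kn}\le\frac{3\nu^2}{Kn}. \tag{10}
$$

Let $\lambda=\zeta_0$ at the minimizer. The chain beyond $\zeta_0$ is a copy of the whole chain, so each period is $\lambda$ times the preceding one. Taking absolute values does not increase the energy, so the positions are nonnegative. They are square summable, so $\lambda<1$.

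Call stiffness times difference the *tension* of a spring. By stationarity, each tension equals the sum of mass times position to its right. Thus both positions and tensions are nonincreasing. The first tension $\tau_0$ satisfies $\tau_0\le\mathsf M/(1-\lambda)$, and summing the differences over one period gives $1-\lambda\le\Gamma\tau_0$. Hence

$$
1-\lambda\le\sqrt{\mathsf M\Gamma}\le61\,\ell/k\le\tfrac12. \tag{11}
$$

Summation by parts shows that the optimal value is $\tau_0/2$. Since $f_i\ge0$, we have $\|\nabla f_i\|^2\le2\kappa_ff_i$. Also $\|u_i\|^2\le2f_i$. Therefore $R^2\le2\tau_0\le2\mathsf M/(1-\lambda)$.

As $c^*=\sum_t\lambda^{t+1}\varphi_t$, we conclude that

$$
c^*=\lambda W(\psi_0+Zc^*),\qquad 
n\|c^*\|^2=\frac{n\lambda^2}{1-\lambda^2}\ge\frac{n}{16\mathsf M}R^2\ge\frac{R^2}{80}. \tag{12}
$$

### C.5 What the nodes can know

Order the messages in time, and treat each as $p$ successive elements of $\mathcal F$. For $j\in E$, let $\mathcal X_j$ be the span of $\phi$ and the $\mathcal F_0$-parts of the elements that $j$ has received. Put

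$$
\mathcal Y=\bigoplus_{j,l}W_{j,l}\mathcal X_j,\qquad \mathcal X=\mathbb R\phi\oplus\bigoplus_lZ_l\mathcal Y .
$$

These spaces are finite-dimensional and grow with time. The following statements hold throughout the run:

- $\mathcal X_j\subseteq\mathcal X$ for every $j\in E$.
- The memory of $j\in E$ lies in $(\mathcal X_j\oplus\mathcal Y)^p$.
- Every other memory lies in $(\mathcal X\oplus\mathcal Y)^p$.

They hold initially because $b=0$. Besides scalar combinations, a node $j\in E$ applies only $W_{j,l}$, $W_{j,l}^\top$ and the projections $\Pi_{j'}$. All of these preserve $\mathcal X_j\oplus\mathcal Y$. The other nodes use only $\phi$, $Z_l$, $Z_l^\top$ and $\Pi_{j'}$, and so remain in $\mathcal X\oplus\mathcal Y$. Finally, every transmitted element lies in $\mathcal X\oplus\mathcal Y$, so receiving it preserves all three statements.

### C.6 Bounding accuracy

Let $\delta=\operatorname{dist}^2(c^*,\mathcal Y)$. Every node outputs a copy of $c$ lying in $\mathcal X\oplus\mathcal Y$, so $\mathrm{err}\ge n\delta$.

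Define symmetric $r\times r$ matrices $G_j$ by

$$
\xi^\top G_j\xi=\operatorname{dist}^2\Big(\sum_l\xi_lZ_lc^*,\ \mathcal X_j\Big).
$$

By (12), the inclusion $\phi\in\mathcal X_j$, and orthogonality of the ranges,

$$
\delta=\frac{\lambda^2}{|E|r}\sum_{j\in E}\operatorname{tr}G_j,\qquad 
\operatorname{dist}^2\Big(\sum_l\xi_lZ_lc^*,\ \mathcal X\Big)=\delta\|\xi\|^2. \tag{13}
$$

Initially $\delta=\lambda^2\|c^*\|^2$.

Let $E'$ be the set of nodes of $E$ with traffic at most $N$, so that $|E'|\ge|E|/2$. Divide the run into phases, in each of which the nodes of $E'$ together receive at most $|E'|r/2$ elements. At most $4N/\tilde d+1$ phases are needed.

Fix a phase. Let $\delta$ and $\delta'\le\delta$ be the values at its start and end, and let node $j$ receive $n_j$ elements during it. At the end of the phase, (13) gives two facts about $G_j$.

- Since $\mathcal X_j\subseteq\mathcal X$, all its eigenvalues are at least $\delta'$.
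- The space $\mathcal X_j$ lies in the starting space $\mathcal X$ enlarged by at most $n_j$ vectors. So $G_j$ dominates $\delta I$ minus a matrix of rank at most $n_j$, and at least $r-n_j$ of its eigenvalues are at least $\delta$.

Thus $\operatorname{tr}G_j\ge r\delta'+(r-n_j)_+(\delta-\delta')$. Since $\sum_{j\in E'}(r-n_j)\ge|E|r/4$, the first identity in (13) gives

$$
\delta'\ge\lambda^2\Big(\delta'+\frac{\delta-\delta'}4\Big),\qquad\text{so}\qquad
\delta'\ge\frac{\delta}{1+4(\lambda^{-2}-1)}\ge\lambda^8\delta .
$$

Multiplying over the phases,

$$
\mathrm{err}\ge n\|c^*\|^2\lambda^{10+32N/\tilde d}. \tag{14}
$$

By (11), $\lambda\ge1/2$ and $\ln(1/\lambda)\le122\ell/k$. Together with (12), this proves (3). ∎

## Appendix D. Proof of Theorem 4.7

Let $J_\ell=\{i:\ell_i\le\ell\}$. Consider the powers of two $\ell$ with $\min_i\ell_i\le\ell<2\max_i\ell_i$. There are at most $2n$ of them.

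For $j\in J_\ell$, inequality (1) gives $B(j,\ell s)\subseteq J_{2\ell}$. Hence $|J_{2\ell}|\ge n/\ell^2$. Choose $E\subseteq J_{2\ell}$ with

$$
|E|=\min\{|J_{2\ell}|,\lfloor n/2\rfloor\}\ge|J_{2\ell}|/3.
$$

Theorem 4.6 applies to this set with parameter $2\ell$.

Scale the resulting instances to have equal $R$, and take their orthogonal sum in $\mathcal H$. All local operations act separately on the summands, so a run induces a run on each summand with the same traffic. The relative error in each summand is at most $2n\varepsilon<10^{-5}\sqrt\varepsilon$. By (3), for every $\ell$ considered, at least $|J_\ell|/6$ nodes have traffic $\Omega(\tilde dk\ell^{-1}\log(1/\varepsilon))$.

Sort the traffic in decreasing order and the radii in increasing order. For each $i$, use the power of two in $[\ell_{(i)},2\ell_{(i)})$. This gives

$$
N_{(\lceil i/6\rceil)}=\Omega\big(\tilde dk\,\ell_{(i)}^{-1}\log(1/\varepsilon)\big).
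$$

So, for every $t$, the sum of the $t$ largest $N_i$ is at least a constant times $\tilde dk\log(1/\varepsilon)\sum_{i\le t}1/\ell_{(i)}$. Domination of all these partial sums implies domination in every symmetric norm, by Ky Fan's dominance theorem. ∎

## Appendix E. Proof of Theorem 5.1

### E.1 The upper bound

Normalize $\sigma_{\min^+}(\mathbf A)=1$. Then $\|A_i\|^2\le\chi/n$ and $\|\mathbf A\|^2\le\chi$, so we may take $s=\sqrt\chi$.

If $\chi\ge n$, use the deterministic rule $D=I$, $D'=I$, $H=1$.

Otherwise put $H=\min\{\ell,k\}$ and $\eta=H/(8n)$. Give one uniformly random node weight $H/8$, give the others weight zero, and let $D'=\eta I$. Then

$$
\|\mathbf AD-D'\mathbf A\|\le\frac H8\sqrt{\frac\chi n}+\frac{H\sqrt\chi}{8n}\le\frac14,\qquad H\sum_iD_i\le n.
$$

In both cases we have a weight rule that samples each node $O(k/H)$ times per epoch in expectation. Lemma 4.3 gives the claim.

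### E.2 The lower bound

Take any set $E$ of $\lfloor n/2\rfloor$ nodes, and let $n'=n-|E|$. Use the construction of Appendix C with the walks replaced as follows.

For each $j\in E$, place a variable $v_j$ at $j$ and a variable $v_{j,i}$ at each $i\notin E$. Impose

$$
\frac{v_j}\ell=\frac1{\sqrt{n'}}\sum_{i\notin E}v_{j,i}.
$$

These rows have disjoint supports and norm at least $1$. Each node's block has squared norm at most $\max\{\ell^{-2},2/n\}\le\chi/n$. Hence $\hat\kappa_A\le\chi$. For $p\ge n$, the rows form a single equation in $\mathcal H$.

Keep the springs of type 4. Replace the others by

$$
|E|\,\Big\|\Pi_jWa-\frac{v_j}{\ell\sqrt{n'}}\Big\|^2\ \text{ at node }j,\qquad \|v_{j,i}-\Pi_jc\|^2\ \text{ at node }i .
$$

The quadratic parts at a node again sum to at most $4\|u_i\|^2$.

By symmetry, the minimizer has $v_{j,i}=v_j/(\ell\sqrt{n'})$ for all $i\notin E$. We obtain the chain of Section C.4 with one intermediate mass $n'(1+\ell^2)$ and stiffnesses $K|E|$, $Kn'$ and $Kn'$. Thus $\mathsf M\le4n\ell^2$ and $\Gamma\le7/(Kn)$.

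Inequality (11) remains valid, and the estimate in (12) becomes $n\|c^*\|^2\ge R^2/(64\ell^2)$. Sections C.5 and C.6 apply unchanged. So (3) holds with $R^2/\ell^2\ge R^2/n$ in place of $R^2$. Since $n\varepsilon<10^{-5}\sqrt\varepsilon$, at least $|E|/2\ge n/6$ nodes have the stated traffic. ∎

## Appendix F. Proof of Theorem 5.2

Let $\sigma=|U|$ and $H=\min\{k,\sqrt{n/\sigma}\}$. Run Algorithm 1 with $D=HI$, $D'=HI$ and $\eta=H$, so that $Q=0$. We change only the treatment of the shared variable.

Replace the $p_i$ by one vector $p$, set to $\sum_{i\in U}\tilde g_i^\circ$ at the start of an epoch. In (2), let the nodes of $U$ use the common copy $\tilde x+\tilde\delta_1$, and let the others use $\tilde x+\tilde\delta_2$. Replace the linear and proximal terms in these copies by

$$
-\langle p,\tilde\delta_1\rangle+\frac{\sigma H}2\|\tilde\delta_1\|^2+\langle p,\tilde\delta_2\rangle+\frac n{2H}\|\tilde\delta_2\|^2 .
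$$

Each party minimizes over its own copy without communication, so the inner solver of Section A.3 applies. Update

$$
\tilde x\leftarrow\tilde x+\tilde\delta_2+\frac{\sigma H^2}n\tilde\delta_1,\qquad p\leftarrow p-\sigma H(\tilde\delta_1-\tilde\delta_2).
$$

Put $q=p-\sum_{i\in U}\tilde g_i^*$ and $X=\sigma H^2\|\tilde\delta_1\|^2+n\|\tilde\delta_2\|^2$. The optimality conditions for the two copies give

$$
\widetilde M=-X-\langle\tilde e,\ \sigma H^2\tilde\delta_1+n\tilde\delta_2\rangle+H\langle q,\tilde\delta_1-\tilde\delta_2\rangle .
$$

Expanding the squares, the increment of $n\|\tilde e\|^2+\|q\|^2/\sigma$ equals

$$
-2\widetilde M-\Big(1-\frac{\sigma H^2}n\Big)X\le-2\widetilde M .
$$

This replaces (6), the only place where the condition $H\sum_iD_i\le n$ was used.

The potential $\Phi=\|e\|^2+n\|\tilde e\|^2+\|q\|^2/\sigma$ therefore satisfies (7). By Cauchy–Schwarz, it also satisfies $\Phi_0\le Z_0+Y$. Section A.2 now gives convergence in $O(\log(1/\varepsilon))$ epochs. Each epoch has $O(k/H)$ steps, and each step exchanges $O(\tilde d)$ vectors apart from the products with $\mathbf A$ and $\mathbf A^\top$. ∎
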